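\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mle}{\hat\theta_n}

\title{Exact rates for the asymptotic posterior normality of the generalized extreme value distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ independent observations from a generalized extreme value (GEV) distribution with shape $\xi_0>-1/2$, the posterior distribution is known to be asymptotically normal. We determine the exact asymptotic size of the error of this approximation in total variation. It has order $n^{-1/2}$ only when $\xi_0>-1/3$. The order is $n^{-1/2}\log n$ at $\xi_0=-1/3$, it is $n^{-3(\xi_0+1/2)}$ for $-1/2<\xi_0<-1/3$, and it is $(\log n)^{-3/2}$ at $\xi_0=-1/2$. In the last two cases the rescaled error converges to an explicit multiple of a positive stable variable. No other normal approximation has a better rate. We also show that posterior normality in total variation holds almost surely if and only if $\xi_0>-1/2$, and in probability if and only if $\xi_0\ge-1/2$. The only global requirement on the prior is that the posterior eventually be proper.
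\end{abstract}

\noindent\textbf{Keywords:} Bernstein--von Mises theorem; Laplace approximation; non-regular models; stable laws

\section{Introduction}

Bayesian analyses of extremes are commonly based on the generalized extreme value (GEV) family, and normal approximations to the posterior are used both to compute credible regions and to justify them. Since the support of the GEV moves with its parameters, classical theory does not say how accurate these approximations are. In this paper we find the exact rate of convergence and its constant. The rate deteriorates well inside the range of shapes for which the Fisher information is finite.

The GEV distribution function with parameter $\theta=(\tau,\mu,\xi)\in\Theta=(0,\infty)\times\R^2$ is
\[
P_\theta(y)=\exp\left[-\{1+\xi(y-\mu)/\tau\}^{-1/\xi}\right],\qquad 1+\xi(y-\mu)/\tau>0,
\]
where expressions at $\xi=0$ are defined by continuity. For $\xi<0$ the support has upper endpoint $\beta=\beta(\theta)=\mu-\tau/\xi$. Write $p_\theta$ for the density and $\ell_\theta=\log p_\theta$. Let $Y_1,Y_2,\ldots$ be independent with distribution $P_{\theta_0}$, and let $L_n(\theta)=\sum_{i=1}^n\ell_\theta(Y_i)$. A prior density $\pi(\theta)$, possibly improper, gives the posterior density
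\[
\pi_n(\theta)=e^{L_n(\theta)}\pi(\theta)/C_n,\qquad C_n=\int_\Theta e^{L_n(\theta)}\pi(\theta)\,d\theta .
\]
For $\xi_0>-1$, the local maximum likelihood estimator (MLE) $\mle$ is a maximizer of $L_n$ over a fixed compact neighborhood $K\subset\{\xi>-1\}$ of $\theta_0$.

\citet{dombry2015} proved the consistency of the local MLE. Its asymptotic normality for $\xi_0>-1/2$ is due to \citet{bucher2017} and \citet{dombry2019}, following \citet{smith1985}. On the same range, \citet[Theorem 2.1]{zhang2021} showed that the posterior, centered at $\mle$ and scaled by the observed information, almost surely converges weakly to a standard normal law. \citet{padoan2022} obtained convergence in total variation, in probability, for block maxima that are only approximately GEV distributed. \citet{carl2025} developed the Bayesian theory for block maxima of time series, and \citet{dombry2023} did so for threshold exceedances. To our knowledge, the rate of convergence of the GEV posterior to normality has not been determined.

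In regular models that rate is $n^{-1/2}$. The first correction comes from the third derivative of the log-likelihood and the gradient of the log-prior \citep{johnson1970}, and \citet{katsevich2023} identified the resulting leading term of the total variation error. Two features of the GEV prevent a direct appeal to this theory. Every fixed neighborhood of $\theta_0$ eventually contains points at which the likelihood vanishes. Moreover, the third derivative of $\ell_\theta$ is not integrable when $\xi_0\le-1/3$. We show that the error is then governed by the observations near the endpoint.

\section{Main results}

We use the following class of priors.

\begin{condition}\label{cond}
The function $\pi:\Theta\to[0,\infty)$ is measurable, and is positive and continuous at $\theta_0$. Almost surely, $C_N<\infty$ for some $N$.
\end{condition}

Let $d(f,g)=\frac12\int|f-g|$ be the total variation distance, and let $\Sigma_n=\{-L_n''(\mle)\}^{-1}$. Define
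\[
D_n=d\{\pi_n,\mathcal N(\mle,\Sigma_n)\},\qquad D_n^*=\inf_{m,\Sigma}d\{\pi_n,\mathcal N(m,\Sigma)\}.
\]
Thus $D_n$ is the error of the approximation of \citet{zhang2021}, and $D_n^*\le D_n$ is the error of the best normal approximation. Either quantity is set to $1$ when the distributions involved are undefined.

Throughout, $Z$ is a standard normal vector in $\R^3$, primes on $\ell_\theta$ and $L_n$ denote derivatives in $\theta$, and $T[h^k]$ is the $k$-linear form $T$ evaluated at $(h,\ldots,h)$. For $\xi_0>-1/2$, the Fisher information $I_0=\operatorname{Var}\ell'_{\theta_0}(Y_1)=-\E\ell''_{\theta_0}(Y_1)$ is finite and positive definite \citep{prescott1980,bucher2017}. The variables $E_i=-\log P_{\theta_0}(Y_i)$ are independent and standard exponential. For $0<a<1$, let $S_a$ be the positive stable variable with $\E e^{-tS_a}=\exp\{-\Gamma(1-a)t^a\}$. Finally, with $\psi$ the digamma function and $\gamma$ Euler's constant, put for $-1/2<\xi<0$
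\begin{align*}
\iota(\xi)&=(1+\xi)^2\Gamma(1+2\xi)-\Gamma(2+\xi)^2\Big[1+\frac6{\pi^2}\{\psi(1+\xi)+\gamma\}^2\Big],\\
\chi(\xi)&=\frac13\sqrt{\frac2\pi}\;\frac{\xi^2(1+\xi)}{\iota(\xi)^{3/2}} .
\end{align*}
Both functions are positive; see Lemma~\ref{lem:const}.

\begin{thm}\label{thm:rate}
Suppose that the prior satisfies Condition~\ref{cond} and is continuously differentiable near $\theta_0$.
\begin{enumerate}
\item[(i)] Let $\xi_0>-1/3$. Put $J=\E\ell'''_{\theta_0}(Y_1)$ and
$Q(z)=\nabla\log\pi(\theta_0)\cdot I_0^{-1/2}z+\frac16J[(I_0^{-1/2}z)^3]$.
Then, almost surely,
\[
\sqrt n\,D_n\to\tfrac12\E|Q(Z)|,\qquad \sqrt n\,D_n^*\to\tfrac12\min_{m\in\R^3}\E|Q(Z)-m\cdot Z|>0 .
\]
\item[(ii)] Let $-1/2<\xi_0\le-1/3$. Then, almost surely,
\begin{equation}\label{eq:pathwise}
D_n\sim\chi(\xi_0)\,n^{-3/2}\sum_{i=1}^nE_i^{3\xi_0},\qquad D_n^*/D_n\to\log2 .
\end{equation}
If $\xi_0=-1/3$, then $\sqrt n\,D_n/\log n\to\chi(-1/3)$ in probability. If $\xi_0<-1/3$, then
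\[
n^{3(\xi_0+1/2)}D_n\to\chi(\xi_0)\,S_{-1/(3\xi_0)}\quad\text{in distribution.}
\]
\item[(iii)] Let $\xi_0=-1/2$. Then $D_n^*/D_n\to\log 2$ in probability, and
\[
(\log n)^{3/2}D_n\to\tfrac13\sqrt{2/\pi}\;S_{2/3}\quad\text{in distribution.}
\]
\end{enumerate}
\end{thm}

The second theorem identifies the range of posterior normality for each mode of convergence.

\begin{thm}\label{thm:range}
Suppose that the prior satisfies Condition~\ref{cond}.
\begin{enumerate}
\item[(i)] If $\xi_0>-1/2$, then $D_n\to0$ almost surely.
\item[(ii)] If $\xi_0=-1/2$, then $D_n\to0$ in probability, but $\limsup_nD_n^*>0$ almost surely.
\item[(iii)] If $\xi_0<-1/2$, then $1/D_n^*$ is bounded in probability.
\end{enumerate}
\end{thm}

The global part of Condition~\ref{cond} is needed for the posterior to exist. It holds for every proper prior. It also holds whenever $\pi(\theta)\le C(1+|\xi|)^a/\tau$ for some $a\ge0$; see Appendix~\ref{app:proper}. \citet{zhang2021} allow continuous proper priors on $\{\xi>-1/2\}$, and priors $g(\xi)/\tau$ with $g$ bounded on bounded intervals and regularly varying at infinity. Such a $g$ grows at most polynomially. Positivity and continuity at $\theta_0$ are assumed in their Lemma 3.1. Hence Theorem~\ref{thm:range}(i) already contains their theorem.

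The change at $\xi_0=-1/2$ has well-known precedents. The rate $(n\log n)^{-1/2}$ for estimating the endpoint of a density that vanishes linearly appears in \citet{woodroofe1972} and \citet{smith1985}. The likelihood theory of location families with singularities is developed by \citet{ibragimov1981}, and the convergence of non-regular posteriors is studied by \citet{dawid1970} and \citet{ghosal1995}. The statements in probability in Theorem~\ref{thm:range} are what this literature leads one to expect. Likewise, the first limit in Theorem~\ref{thm:rate}(i) has the form familiar from regular models. The main new findings are the transition at $-1/3$, the exact errors on $[-1/2,-1/3]$, their optimality, and the almost sure failure at $-1/2$.

Section~\ref{sec:general} gives deterministic criteria for the size of a normal approximation error. Section~\ref{sec:proof} states the global and local properties of the GEV likelihood that we need and derives both theorems from them. Section~\ref{sec:discussion} discusses consequences. The technical proofs are in the appendices.

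\section{Sufficient conditions for exact rates and for non-normality}\label{sec:general}

Let $\varphi$ be the density of $Z$. The first lemma is a quantitative form of Laplace's method.

\begin{lemma}\label{lem:laplace}
Let $f$ be a probability density on $\R^3$ and $Q$ an odd polynomial. Suppose that $f=c\,\varphi e^{Q+R}$ for a constant $c$ on a set $U$ on which $|Q|+|R|\le1$. Then
\[
\|f-\varphi(1+Q)\|_1\le6\Big\{\E Q(Z)^2+\int_U|R|\varphi+\int_{U^c}\varphi+\int_{U^c}f\Big\}.
\]
\end{lemma}

\begin{proof}
Let $g=\varphi e^{Q+R}1_U$. On $U$ we have $|e^{Q+R}-1-Q|\le|R|+(Q+R)^2\le3|R|+2Q^2$, and everywhere $|1+Q|\le2+Q^2$. Therefore
\[
\Delta:=\|g-\varphi(1+Q)\|_1\le3\int_U|R|\varphi+2\E Q(Z)^2+2\int_{U^c}\varphi .
\]
Since $Q$ is odd, $|\int g-1|\le\Delta$. Hence $\|f-g\|_1=\int_{U^c}f+|\int_Uf-\int g|\le2\int_{U^c}f+\Delta$, and the triangle inequality completes the proof.
\end{proof}

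\begin{lemma}\label{lem:best}
Let $Q$ be an odd polynomial, let $0<a_n\to0$, and let $f_n$ be probability densities with $\|f_n-\varphi(1+a_nQ)\|_1=o(a_n)$. Then
\[
\frac{d(f_n,\varphi)}{a_n}\to\tfrac12\E|Q(Z)|,\qquad
\inf_{g\ \mathrm{normal}}\frac{d(f_n,g)}{a_n}\to\tfrac12\min_m\E|Q(Z)-m\cdot Z| .
\]
For $Q(z)=z_1^3/6$, the limits are $\frac16\sqrt{2/\pi}$ and $\frac16\sqrt{2/\pi}\,\log2$.
\end{lemma}

\begin{proof}
The first limit is immediate. As a map into $L^1$, the density of $\mathcal N(m,I+S)$ is differentiable at $(m,S)=(0,0)$, with injective derivative $\varphi(z)\{m\cdot z+(z^TSz-\operatorname{tr}S)/2\}$. Taking $S=0$ and a mean proportional to $a_n$ gives the upper bound in the second limit.

Conversely, let $g_n$ be normal with $d(f_n,g_n)=O(a_n)$. Its parameters $(m_n,S_n)$ tend to zero, and are then $O(a_n)$ by injectivity. Thus
\[
2d(f_n,g_n)=\E|a_nQ(Z)-m_n\cdot Z-q_n(Z)|+o(a_n)
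\]
with $q_n$ even. Averaging over $Z$ and $-Z$ shows that deleting $q_n$ does not increase the expectation. This gives the lower bound.

If $Q$ depends only on $z_1$, conditioning on $Z_1$ shows that $m$ may be taken along the first axis. A change of variables gives $\E|Z_1^3-tZ_1|=\sqrt{2/\pi}\,\E|2E_1-t|$. The last expectation is $2$ at $t=0$. Its minimum, attained at the median $t=2\log2$, is $2\log2$.
\end{proof}

The last lemma says that a density cannot be close to normal if it has substantial mass near an edge of its support. Here $|\cdot|$ denotes Lebesgue measure.

\begin{lemma}\label{lem:edge}
For every $c>0$ there is $\delta>0$ with the following property. Let $H\subset(0,\infty)\times(-\infty,0)$ have finite positive area, let $w>0$ and $\beta_0\in\R$, and put
\begin{equation}\label{eq:V}
V=\{\theta:(\tau,\xi)\in H,\ w\le\beta-\beta_0\le2w\}.
\end{equation}
Suppose that a probability density $f$ vanishes when $(\tau,\xi)\in H$ and $\beta<\beta_0-w$, and that $f\ge c/|V|$ on at least half of $V$. Then $d(f,g)\ge\delta$ for every normal density $g$.
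\end{lemma}

\begin{proof}
For $\lambda=(\tau,\xi)\in H$ let $f_\lambda(s)=|V|f(\tau,\beta_0+ws+\tau/\xi,\xi)$, and define $g_\lambda$ in the same way. Each $g_\lambda$ is a multiple of a univariate normal density. Take $\lambda$ uniform on $H$. Since $|V|=w|H|$, we have $\E\|f_\lambda\|_1\le1$ and $\E\|f_\lambda-g_\lambda\|_1\le2d(f,g)$.

With probability at least $1/3$, $f_\lambda\ge c$ on a subset of $[1,2]$ of length $1/4$. With probability at least $5/6$, $\|f_\lambda\|_1\le6$. Both hold with probability at least $1/6$, and $f_\lambda$ always vanishes on $(-\infty,-1)$. It therefore suffices to bound from below the $L^1$ distance between a function with these three properties and the multiples of normal densities.

If there were no positive bound, there would be multiples $g_k$ of normal densities with mass at most $7$, with $g_k\ge c/2$ on a subset of $[1,2]$ of length $1/8$, and with $\int_{-\infty}^{-1}g_k\to0$. The first two properties keep the variance of $g_k$ away from $0$ and $\infty$. They then keep its mean bounded and its mass away from $0$. This contradicts the third property.
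\end{proof}

\section{Proof of the main results for the GEV distributions}\label{sec:proof}

Put
\[
\epsilon_n=n^{-1/2}\log n,\qquad B_n=\{\theta:|\theta-\theta_0|\le\epsilon_n\},\qquad\Lambda_n(\theta)=e^{L_n(\theta)-L_n(\theta_0)} .
\]
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Consistency of the posterior distribution and of the local MLE}

We control the integral over the distant part of the parameter space by the testing argument of \citet{schwartz1965}, rather than by evaluating it. This works for every shape.

\begin{proposition}\label{prop:global}
Fix $r,A>0$. The following hold almost surely.
\begin{enumerate}
\item[(a)] Under Condition~\ref{cond}, $0<C_n<\infty$ for all large $n$, and $\int_{|\theta-\theta_0|>r\epsilon_n}\Lambda_n\pi\,d\theta=o(n^{-A})$.
\item[(b)] If $\xi_0>-1$, then $|\mle-\theta_0|\le r\epsilon_n$, and hence $L_n'(\mle)=0$, for all large $n$.
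\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\subsection{Steepness and smoothness}

When $\xi_0>-1/2$, the ball $B_n$ is much smaller than the distance from $\theta_0$ to the zeros of the likelihood. This permits a Taylor expansion on all of $B_n$.

\begin{proposition}\label{prop:local}
Let $\xi_0>-1/2$, $\rho=\min\{1/4,\xi_0+1/2\}$ and $\delta>0$. Almost surely, $n\Sigma_n\to I_0^{-1}$,
\[
n^{-3/2}L_n'''(\theta_0)=O(n^{-\min(1/2,3\rho)+\delta}),
\]
and, uniformly in $\theta=\mle+h\in B_n$,
\[
L_n(\theta)-L_n(\mle)=\tfrac12L_n''(\mle)[h^2]+\tfrac16L_n'''(\theta_0)[h^3]+O(n^{-4\rho+\delta}).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

For $\xi<0$, set $\alpha=-1/\xi$, $\sigma=\alpha\tau$ and $\nu=-\alpha\log\sigma$. Then $(\alpha,\nu,\beta)$ are smooth coordinates, and
\begin{equation}\label{eq:weibull}
\ell_\theta(y)=\log\alpha+\nu+(\alpha-1)\log x-e^\nu x^\alpha,\qquad x=\beta-y>0 .
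\end{equation}
If $-1/2\le\xi_0<0$, differentiation gives, for $k=2,3$,
\begin{equation}\label{eq:singular}
\ell_\theta^{(k)}(y)=(-1)^{k-1}(k-1)!\,(\alpha-1)x^{-k}(\nabla\beta)^{\otimes k}+O(x^{1-k}+x^{\alpha_0+1}),
\end{equation}
uniformly in $x>0$ and $\theta$ near $\theta_0$. Indeed, every other term is a bounded multiple of $\log x$, of $x^{-j}$ with $0\le j<k$, or of $x^{\alpha-j}\log^lx$ with $j,l\le k$, and $\alpha>3/2$ near $\theta_0$.

For $\xi_0<0$ we write
\[
b=\nabla\beta(\theta_0),\qquad X_i=\beta_0-Y_i=\sigma_0E_i^{-\xi_0},\qquad T_k=\sum_{i=1}^nX_i^{-k},\qquad s_n^2=b^T\Sigma_nb .
\]
We shall use the classical limits \citep{feller1971}
\begin{equation}\label{eq:stable}
\frac1{n\log n}\sum_{i=1}^nE_i^{-1}\to1\ \text{ in probability},\qquad
\sum_{i=1}^n(nE_i)^{-1/a}\to S_a\ \text{ in distribution}.
\end{equation}

At $\xi_0=-1/2$ the likelihood does vanish on part of $B_n$. We then expand on a smaller set and use concavity elsewhere. Define
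\[
\|h\|_n^2=n|h|^2+n\log n\,(b\cdot h)^2,\qquad U_n=\{\theta:\|\theta-\theta_0\|_n\le(\log n)^{1/10}\}\subset B_n .
\]

\begin{proposition}\label{prop:boundary}
Let $\xi_0=-1/2$. Then $\|\mle-\theta_0\|_n=O_p(1)$, and $s_n^2\,n\log n\to\sigma_0^2$ in probability. With probability tending to one, $c\|h\|_n^2\le h^T\Sigma_n^{-1}h\le C\|h\|_n^2$ for all $h$, and
\begin{align}
L_n(\theta)-L_n(\mle)&\le-c\|\theta-\mle\|_n^2,\qquad\theta\in B_n,\label{eq:upper}\\
L_n(\theta)-L_n(\mle)&\ge-C\|\theta-\mle\|_n^2,\qquad\theta\in U_n.\label{eq:lower}
\end{align}
Moreover, uniformly in $\theta\in U_n$ and $h\in\R^3$,
\begin{equation}\label{eq:third}
L_n'''(\theta)[h^3]=2T_3(b\cdot h)^3+o_p\{(\log n)^{-3/2}\}\|h\|_n^3 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:boundary}.
\end{proof}

\begin{lemma}\label{lem:const}
If $\xi_0>-1/3$, then $\ell'''_{\theta_0}(Y_1)$ is integrable and $J\ne0$. If $-1/2<\xi_0<0$, then $b^TI_0^{-1}b=\tau_0^2/\iota(\xi_0)$.
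\end{lemma}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

\subsection{Convergence and its rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $f_n$ be the posterior density of $z=\Sigma_n^{-1/2}h$, where $h=\theta-\mle$. Then $D_n=d(f_n,\varphi)$, and $D_n^*$ is the distance from $f_n$ to the normal family.

Suppose first that $\xi_0>-1/2$. All statements in this case hold almost surely. By Propositions~\ref{prop:global}(b) and~\ref{prop:local}, the image $U$ of $B_n$ lies between centered balls of radii $c\log n$ and $C\log n$. On $U$, $f_n$ is proportional to $\varphi e^{Q_n+R_n}$, where
\[
Q_n(z)=\nabla\log\pi(\theta_0)\cdot h+\tfrac16L_n'''(\theta_0)[h^3],\qquad R_n(z)=O(n^{-4\rho+\delta})+o(n^{-1/2})|z| .
\]
Both functions tend to zero uniformly on $U$. Since $\Lambda_n(\mle)\ge1$, it follows that $\int_{B_n}\Lambda_n\pi\ge cn^{-3/2}$. Proposition~\ref{prop:global}(a) then gives $\int_{U^c}f_n=o(n^{-1})$. Also $\E Q_n(Z)^2=O(n^{-4\rho+\delta})$, where the expectation is over $Z$ only, because $\min(1,6\rho)\ge4\rho$. By Lemma~\ref{lem:laplace}, for every $\delta>0$,
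\begin{equation}\label{eq:L1}
\|f_n-\varphi(1+Q_n)\|_1=O(n^{-4\rho+\delta})+o(n^{-1/2}).
\end{equation}

(i) Here $4\rho>2/3$, and $\sqrt n\,Q_n\to Q$ coefficientwise by the strong law. Lemma~\ref{lem:best} applies with $a_n=n^{-1/2}$. The second limit is positive because $J\ne0$, so that $Q$ is not linear.

(ii) Here $\rho=\xi_0+1/2$ and $\E X_1^{-2}<\infty$. By \eqref{eq:singular},
\[
L_n'''(\theta_0)=2(\alpha_0-1)T_3\,b^{\otimes3}+O(n).
\]
Put $\kappa_n=2(\alpha_0-1)T_3s_n^3$, and let $e_n$ be the unit vector $\Sigma_n^{1/2}b/s_n$. Then the coefficients of $Q_n(z)-\kappa_n(e_n\cdot z)^3/6$ are $O(n^{-1/2})$. In particular $\kappa_n\to0$. By Lemma~\ref{lem:const},
\[
\kappa_n\sim2\xi_0^2(1+\xi_0)\,\iota(\xi_0)^{-3/2}\,n^{-3/2}\sum_{i=1}^nE_i^{3\xi_0}.
\]
The summands have infinite mean, so $\sqrt n\,\kappa_n\to\infty$. By the Borel--Cantelli lemma, $\min_{i\le n}E_i\le2n^{-1}\log n$ eventually. Hence $\kappa_n\ge n^{-3\rho-\delta}$ eventually, for every $\delta>0$. Thus \eqref{eq:L1} yields
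\begin{equation}\label{eq:skew}
\big\|f_n-\varphi\{1+\kappa_n(e_n\cdot z)^3/6\}\big\|_1=o(\kappa_n).
\end{equation}
Rotate $e_n$ to the first axis and apply Lemma~\ref{lem:best}. This proves \eqref{eq:pathwise}, and the remaining limits follow from \eqref{eq:stable}.

(iii) We work on events whose probability tends to one and use Proposition~\ref{prop:boundary}. Define $\kappa_n$ and $e_n$ as before. By \eqref{eq:stable}, $(\log n)^{3/2}\kappa_n\to2S_{2/3}$ in distribution. Now let $U$ be the image of $U_n$. It lies between centered balls with radii of order $(\log n)^{1/10}$. Taylor's formula and \eqref{eq:third} show that on $U$ the density $f_n$ is proportional to $\varphi e^{Q_n+R_n}$, with
\[
Q_n(z)=\kappa_n(e_n\cdot z)^3/6,\qquad R_n(z)=o_p\{(\log n)^{-3/2}\}(1+|z|^3).
\]
Both functions are $o_p(1)$ uniformly on $U$, so
\[
\int_{U_n}\Lambda_n\pi\ge c\,\Lambda_n(\mle)(\det\Sigma_n)^{1/2}\ge n^{-2}.
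\]
By \eqref{eq:upper}, the posterior mass of $B_n\setminus U_n$ is at most $C\int_{U^c}e^{-c|z|^2}dz\le C\exp\{-c(\log n)^{1/5}\}$. The mass outside $B_n$ is $o_p(n^{-1})$ by Proposition~\ref{prop:global}(a). Lemma~\ref{lem:laplace} therefore gives \eqref{eq:skew} with $o_p(\kappa_n)$ on the right. Every subsequence has a further subsequence along which $\kappa_n\to0$ and \eqref{eq:skew} hold almost surely. Lemma~\ref{lem:best} now gives the result.
\end{proof}

\begin{proof}[Proof of the convergence statements in Theorem~\ref{thm:range}]
Use the same sets $U$. Continuity of $\pi$ at $\theta_0$ gives $\sup_{B_n}|\log\pi(\theta)-\log\pi(\theta_0)|\to0$. Hence $f_n$ is proportional to $\varphi e^{R_n}$ on $U$, where $\sup_U|R_n|\to0$ almost surely if $\xi_0>-1/2$ and in probability if $\xi_0=-1/2$. The bounds on the mass outside $U$ are unchanged. Apply Lemma~\ref{lem:laplace} with $Q=0$.
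\end{proof}

\subsection{Failure of posterior normality}

Let $H_n$ be the disc of radius $n^{-1/2}$ about $(\tau_0,\xi_0)$. For a width $w_n$ specified below, let $V_n$ be the set \eqref{eq:V} formed from $H_n$ and $w_n$. Its volume has order $w_n/n$. We verify the hypotheses of Lemma~\ref{lem:edge}.

\begin{proof}[Proof of the almost sure statement in Theorem~\ref{thm:range}(ii)]
Take $w_n=(n\log n)^{-1/2}$, so that $\|\theta-\theta_0\|_n$ is bounded on $V_n$. Fix $\eta>0$. By Proposition~\ref{prop:boundary}, there are $c,M>0$ such that the event
\[
G_n=\big\{\Lambda_n(\theta)\le Me^{-c\|\theta-\theta_0\|_n^2}\text{ on }B_n,\quad\Lambda_n(\theta)\ge1/M\text{ on }V_n\big\}
\]
has probability at least $1-\eta$ for large $n$. The event $A_n=\{X_{n+1}\le w_n\}$ is independent of $Y_1,\ldots,Y_n$. Its probability has order $1/(n\log n)$, so $\sum\Pb(A_n)=\infty$.

Let $F_k=\{\sum_n1_{G_n}\Pb(A_n)\le k\}$. Then $\sum_n\Pb(A_n)\Pb(G_n\cap F_k)\le k$, which forces $\Pb(F_k)\le\eta$. Hence $\sum_n1_{G_n}\Pb(A_n)=\infty$ with probability at least $1-\eta$. By L\'evy's conditional Borel--Cantelli lemma, $G_n\cap A_n$ occurs infinitely often with probability at least $1-\eta$.

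Suppose that $G_n\cap A_n$ occurs and $n$ is large. On $B_n$ we have $(\alpha-2)\log n\to0$ and $|\beta-\beta_0|\le Cw_n\|\theta-\theta_0\|_n$. Therefore \eqref{eq:weibull} gives
\[
p_\theta(Y_{n+1})\le Cw_n(1+\|\theta-\theta_0\|_n)\ \text{ on }B_n,\qquad p_\theta(Y_{n+1})\ge cw_n\ \text{ on }V_n .
\]
Put $r_n=w_n/p_{\theta_0}(Y_{n+1})$, which is at least $c$. Then $\Lambda_{n+1}\pi\ge cr_n$ on $V_n$, and $\int_{B_n}\Lambda_{n+1}\pi\le Cr_n|V_n|$. By Proposition~\ref{prop:global}(a), the integral outside $B_n$ is almost surely $o(|V_n|)$. Thus $\pi_{n+1}\ge c/|V_n|$ on $V_n$.

Since $Y_{n+1}\ge\beta_0-w_n$, the density $\pi_{n+1}$ vanishes when $\xi<0$ and $\beta<\beta_0-w_n$. Lemma~\ref{lem:edge} gives $D_{n+1}^*\ge\delta$, where $\delta>0$ does not depend on $n$. So $\Pb(\limsup D_n^*>0)\ge1-\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(iii)]
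Now $0<\alpha_0<2$. Fix $\eta>0$ and take $w_n=Mn^{\xi_0}$. Let $\mathbb F_n$ be the empirical distribution function, and put
\[
A_n=\big\{\|\mathbb F_n-P_{\theta_0}\|_\infty\le Mn^{-1/2},\quad\beta_0-w_n\le\max_{i\le n}Y_i\le\beta_0\big\}.
\]
Since $\Pb(\min_iX_i>w_n)=\exp\{-(M/\sigma_0)^{\alpha_0}\}$, we can choose $M$ so that $\Pb(A_n)\ge1-\eta$.

We first bound the normalizing constant. Write $P_\theta^n$ for the law of the sample under $\theta$, so that $\E\{1_{A_n}\Lambda_n(\theta)\}\le P_\theta^n(A_n)$. Let $\theta\in B_n$ and $\beta=\beta_0+sw_n$. By \eqref{eq:sep} and \eqref{eq:dkw} below,
\[
P_\theta^n(A_n)\le C\exp(-cn|\theta-\theta_0|^2).
\]
This probability is zero if $s<-1$. If $s\ge1$, it is at most $\exp\{-n(sw_n/\sigma)^\alpha\}\le\exp(-cs^{\alpha_0/2})$, because $n^{1+\alpha\xi_0}\to1$ uniformly on $B_n$. Take the geometric mean of the two bounds and integrate in $(\tau,\beta,\xi)$, which has unit Jacobian. This gives $\E\{1_{A_n}\int_{B_n}\Lambda_n\pi\}\le C|V_n|$. By Markov's inequality and Proposition~\ref{prop:global}(a), for large $n$,
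\begin{equation}\label{eq:normalizer}
\Pb\Big(A_n\cap\Big\{\int_\Theta\Lambda_n\pi\le C|V_n|\Big\}\Big)\ge1-2\eta .
\end{equation}

Next we bound the likelihood from below on $V_n$. For $\theta\in V_n$, let $\theta'$ have the scale and shape of $\theta_0$ and the endpoint of $\theta$. By \eqref{eq:weibull}, the Kullback--Leibler divergence $\mathrm{KL}(P_{\theta'},P_\theta)$ is a smooth function of $(\tau,\xi)$ alone. Its minimum is zero, at $(\tau_0,\xi_0)$, so it is $O(1/n)$. With $t=\beta-\beta_0>0$,
\[
\mathrm{KL}(P_{\theta_0},P_{\theta'})=k(t):=\E\big[(1-\alpha_0)\log(1+t/X_1)+\sigma_0^{-\alpha_0}\{(X_1+t)^{\alpha_0}-X_1^{\alpha_0}\}\big].
\]
The density of $X_1$ is at most $Cx^{\alpha_0-1}$. If $\alpha_0\le1$, each of the two terms has mean $O(t^{\alpha_0})$, the first being absent when $\alpha_0=1$. If $1<\alpha_0<2$, then
\[
\sigma_0k'(0+)=(1-\alpha_0)\Gamma(1+\xi_0)+\alpha_0\Gamma(2+\xi_0)=0,\qquad k''(t)=O(t^{\alpha_0-2}).
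\]
In both cases $k(t)=O(t^{\alpha_0})=O(1/n)$.

The two divergences are therefore bounded for the $n$-fold products. The event $\{\prod p_\theta(Y_i)<a\prod p_{\theta_0}(Y_i)\}$ has $P_\theta^n$-probability at most $a$. Apply twice the entropy inequality
\[
P(A)\log\{1/P'(A)\}\le\mathrm{KL}(P,P')+\log2 .
\]
It shows that, for some $a>0$ and all large $n$, $\sup_{\theta\in V_n}\Pb\{\Lambda_n(\theta)<a\}\le\eta/2$. By Fubini's theorem and Markov's inequality, $\Lambda_n\ge a$ on at least half of $V_n$ with probability at least $1-\eta$.

Together with \eqref{eq:normalizer}, this shows that $\pi_n$ satisfies the hypotheses of Lemma~\ref{lem:edge}, with a constant independent of $n$, with probability at least $1-3\eta$. The claim follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Finite Fisher information guarantees a normal limit for the GEV posterior, but not the usual accuracy. The error has order $n^{-0.3}$ at $\xi_0=-0.4$ and $n^{-0.15}$ at $\xi_0=-0.45$. For $-1/2\le\xi_0\le-1/3$ its leading term is the same for all smooth priors, and the best choice of mean and covariance multiplies it only by $\log2$.

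On this range the error also has a fixed direction. Let $\Phi$ be the standard normal distribution function. Integrating \eqref{eq:skew} over a half-space gives, uniformly in $t$,
\[
\Pb\{b\cdot(\theta-\mle)\le ts_n\mid Y_1,\ldots,Y_n\}=\Phi(t)-(1+t^2/2)e^{-t^2/2}D_n+o_p(D_n).
\]
Thus an upper credible limit for the linearized endpoint, computed from the normal approximation at a fixed level, is asymptotically too low. The half-space with $t=0$ asymptotically attains the total variation distance.

Our results concern exact GEV samples. They do not quantify the further error caused by finite block sizes or serial dependence. For $\xi_0<-1/2$ we have shown that the error has order one, without identifying its limit law.

\appendix

\section{Integration outside a shrinking neighborhood}\label{app:global}

We begin with a derivative bound that is uniform across $\xi=0$.

\begin{lemma}\label{lem:deriv}
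Let $\theta$ range over a compact subset of $\Theta$, let $p_\theta(y)>0$, and write $u=e^v=-\log P_\theta(y)$. Then $|\nabla v|\le C(1+|v|)^2(1+u^\xi)$ and, for each $k\ge1$,
\[
|\ell_\theta^{(k)}(y)|\le C(1+u)(1+|v|)^{2k}(1+u^{k\xi}).
\]
\end{lemma}

\begin{proof}
Let $z=(y-\mu)/\tau$, $a_1=1/(1+\xi z)=u^\xi$ and $a_2=z/(1+\xi z)=(1-u^\xi)/\xi$. Then
\[
R:=1+a_1+|a_2|\le C(1+|v|)(1+u^\xi).
\]
We have $v=-\int_0^z(1+\xi s)^{-1}ds$, so $\partial_\mu v=a_1/\tau$ and $\partial_\tau v=a_2/\tau$. In the coordinates $(\tau,\mu,\xi)$,
\[
\nabla a_1=(\xi a_1a_2/\tau,\ \xi a_1^2/\tau,\ -a_1a_2),\qquad\nabla a_2=-(a_1a_2/\tau,\ a_1^2/\tau,\ a_2^2).
\]
Hence every derivative of $v$ of order $k$ that involves $\mu$ or $\tau$ is $O(R^k)$. Since $s/(1+\xi s)$ is monotone between $0$ and $z$, differentiation under the integral gives $|\partial_\xi^kv|\le k!\,|a_2|^k|v|$. Thus all derivatives of $v$ of order $k$ are $O\{R^k(1+|v|)\}$. Apply the chain rule to $\ell_\theta=-\log\tau+(1+\xi)v-e^v$.
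\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
The quantiles of $P_\theta$ at the levels $\exp(-e^{-j})$, $j=0,1,2$, are $q_j=\mu+\tau(e^{j\xi}-1)/\xi$. They determine $\theta$ smoothly, through
\[
\mu=q_0,\qquad e^\xi=\frac{q_2-q_1}{q_1-q_0},\qquad\tau=\frac{(q_1-q_0)\xi}{e^\xi-1}.
\]
The quantile function of $P_{\theta_0}$ is Lipschitz near these levels. So if $\|P_\theta-P_{\theta_0}\|_\infty$ is small, each $|q_j(\theta)-q_j(\theta_0)|$ is at most a constant times this distance. It follows that, for some $c_0>0$,
\begin{equation}\label{eq:sep}
\|P_\theta-P_{\theta_0}\|_\infty\ge c_0\min\{1,|\theta-\theta_0|\},\qquad\theta\in\Theta .
\end{equation}
For a sample from any distribution function $F$, the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} states that
\begin{equation}\label{eq:dkw}
\Pb(\|\mathbb F_n-F\|_\infty\ge t)\le2e^{-2nt^2}.
\end{equation}
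Let $q$ be a density whose distribution function is at uniform distance at least $2t$ from $P_{\theta_0}$. A change of measure gives
\begin{equation}\label{eq:test}
\E\Big[1\{\|\mathbb F_n-P_{\theta_0}\|_\infty\le t\}\prod_{i=1}^n\frac{q(Y_i)}{p_{\theta_0}(Y_i)}\Big]\le2e^{-2nt^2}.
\end{equation}
We take $t=t_n=c_0r\epsilon_n/3$, so that these bounds decay faster than every power of $n$.

(a) Fix $N$. Let $A_n$ be the event that the empirical distribution function of $Y_{N+1},\ldots,Y_n$ is within $t_n$ of $P_{\theta_0}$. Almost surely it holds eventually. By \eqref{eq:sep} and \eqref{eq:test}, for large $n$,
\[
\E\Big[1_{A_n}\int_{|\theta-\theta_0|>r\epsilon_n}\Lambda_n\pi\ \Big|\ Y_1,\ldots,Y_N\Big]\le2e^{-2(n-N)t_n^2}\int_\Theta\Lambda_N\pi .
\]
Multiply by $n^A$ and sum over $n$. The sum is finite on $\{C_N<\infty\}$, which proves the asserted bound almost surely on that event. On the same event $C_n<\infty$ almost surely for $n\ge N$, because $\E(\int\Lambda_n\pi\mid Y_1,\ldots,Y_N)\le\int\Lambda_N\pi$. Now take the union over $N$. Finally, $C_n>0$ because the integrand is positive near $\theta_0$.

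(b) We use a bracketing argument of the kind found in \citet{wong1995}. Let $K'$ be the convex hull of $K$. On $K'$, the density $p_\theta(y)=\tau^{-1}u^{1+\xi}e^{-u}$, extended by zero off its support, is continuous in $\theta$. Choose an integer $k$ with $k(1+\xi)\ge2$ on $K'$. By Lemma~\ref{lem:deriv}, $\nabla p_\theta^k=kp_\theta^k\ell_\theta'$ is bounded uniformly in $y$ wherever $p_\theta(y)>0$. Hence $p_\theta^k$ is Lipschitz in $\theta$, and
\[
\|p_\theta-p_{\theta'}\|_\infty\le C|\theta-\theta'|^{1/k},\qquad\theta,\theta'\in K'.
\]
Some positive moment of $|Y_1|$ is finite. So there is $a>0$ such that, almost surely, $\max_{i\le n}|Y_i|\le n^a$ eventually.

Choose polynomially many points $\theta_j$ in $K_n=\{\theta\in K:|\theta-\theta_0|>r\epsilon_n\}$ so that every $\theta\in K_n$ satisfies $p_\theta\le p_{\theta_j}+n^{-a-1}$ for some $j$. Consider the densities
\[
g_j=\frac{p_{\theta_j}+n^{-a-1}1_{[-n^a,n^a]}}{1+2/n}.
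\]
Their distribution functions are at distance at least $3t_n-2/n\ge2t_n$ from $P_{\theta_0}$. Eventually,
\[
\sup_{K_n}\Lambda_n\le e^2\sum_j\prod_{i=1}^n\frac{g_j(Y_i)}{p_{\theta_0}(Y_i)} .
\]
The right side tends to zero almost surely, by \eqref{eq:dkw}, \eqref{eq:test} and the Borel--Cantelli lemma. As $\Lambda_n(\mle)\ge1$, eventually $\mle\notin K_n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $\omega=\max(0,-\xi_0)<1/2$, and choose $\eta>0$ with $\omega(1+\eta)<1/2$. By the Borel--Cantelli lemma, almost surely, for all large $n$,
\[
n^{-1-\eta}\le E_i\le3\log n,\qquad i=1,\ldots,n.
\]
Fix $i\le n$ and follow $v=\log\{-\log P_\theta(Y_i)\}$ along a segment from $\theta_0$ to a point of $B_n$. As long as $|v-\log E_i|\le1$, we have $|v|\le C\log n$, and also $e^{\xi v}\le CE_i^{\xi_0}$ because $\epsilon_n\log n\to0$. Lemma~\ref{lem:deriv} then gives $|\nabla v|\le n^{1/2-\eta'}$ for some fixed $\eta'>0$. So $v$ changes by at most $n^{-\eta'}\log n<1$, and the bound $|v-\log E_i|\le1$ persists along the whole segment. In particular, $1+\xi(Y_i-\mu)/\tau=e^{-\xi v}$ does not reach zero.

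It follows that $L_n$ is smooth on $B_n$ and that
\[
\sup_{\theta\in B_n}|\ell_\theta^{(k)}(Y_i)|\le CM_k(E_i),\qquad M_k(t)=(1+t)(1+|\log t|)^{2k}(1+t^{k\xi_0}).
\]
If $0<p\le1$ and $pk\omega<1$, then $\E M_k(E_1)^p<\infty$. The strong law gives $\sum M_k(E_i)\le\{\sum M_k(E_i)^p\}^{1/p}=O(n^{1/p})$. Hence, almost surely, for every $\delta>0$,
\begin{equation}\label{eq:Lk}
\sup_{B_n}|L_n^{(k)}|=O(n^{\max(1,k\omega)+\delta}).
\end{equation}

With $k=3$, this is the stated bound on $L_n'''(\theta_0)$. Since $3\omega<3/2$, it also gives $\sup_{B_n}|L_n''-L_n''(\theta_0)|=o(n)$. By the strong law and Proposition~\ref{prop:global}(b), $n\Sigma_n\to I_0^{-1}$.

Finally, expand $L_n$ to third order at the stationary point $\mle$. Both the remainder and the error from replacing $L_n'''(\mle)$ by $L_n'''(\theta_0)$ are at most $C\epsilon_n^4\sup_{B_n}|L_n^{(4)}|$. Since $2-\max(1,4\omega)=4\rho$, the expansion follows from \eqref{eq:Lk}.\qed

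\section{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}

\subsection{Concavity on the larger neighborhood}

Use the coordinates $\zeta=(\alpha,\nu,\beta)$, with $\alpha_0=2$. For a suitable constant $C'$, the convex set
\[
\Omega_n=\{\zeta:|\zeta-\zeta_0|\le C'\epsilon_n,\ \beta>\max_{i\le n}Y_i\}
\]
contains the image of $B_n\cap\{L_n>-\infty\}$. Write $x_i=\beta-Y_i$, $u_i=e^\nu x_i^\alpha$ and $t_k=\sum_ix_i^{-k}$. By \eqref{eq:weibull}, the negative Hessian of $L_n$ in $\zeta$, evaluated at $a=(a_1,a_2,a_3)$, is
\begin{equation}\label{eq:hess}
\begin{split}
&\frac{na_1^2}{\alpha^2}+\sum_iu_i(a_1\log x_i+a_2)^2+a_3^2(\alpha-1)\sum_i\frac{1+\alpha u_i}{x_i^2}\\
&\qquad+2a_3\sum_i\frac{a_1(u_i-1)+\alpha u_i(a_1\log x_i+a_2)}{x_i}.
\end{split}
\end{equation}
Extend the functions $u\log^jx$ and $ux^{-1}\log^jx$, $j\le2$, by zero for $x\le0$. They are then continuous in $\zeta$ near $\zeta_0$ and dominated by the integrable function $C(1+|y|^3)$. By the uniform law of large numbers, the following holds on $\Omega_n$ with probability tending to one. The first two terms of \eqref{eq:hess} sum to at least $cn(a_1^2+a_2^2)$. The third is at least $t_2a_3^2/2$. The last is at most $C(n+t_1)(|a_1|+|a_2|)|a_3|$ in absolute value.

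On $\Omega_n$ we have $t_2\ge\sum_i(X_i+C'\epsilon_n)^{-2}$. The density of $X_1$ has order $x$ near zero. So this sum has mean of order $n\log n$ and variance $O(n\epsilon_n^{-2})=o(n^2)$. Hence $t_2\ge cn\log n$ on $\Omega_n$ with probability tending to one. For fixed $\eta>0$, split $t_1$ according to whether $x_i\ge\eta$. By the Cauchy--Schwarz inequality, with probability tending to one,
\[
t_1\le n/\eta+\big(t_2\,\#\{i:X_i<2\eta\}\big)^{1/2}\le n/\eta+C\eta(nt_2)^{1/2}.
\]
As $\eta$ is arbitrary, $(n+t_1)/(nt_2)^{1/2}=o_p(1)$ uniformly on $\Omega_n$. The last term of \eqref{eq:hess} is therefore absorbed by the others. With probability tending to one, \eqref{eq:hess} is at least $c(n|a|^2+n\log n\,a_3^2)$ throughout $\Omega_n$.

For $\theta,\theta'\in B_n$ we have $\beta-\beta'=b\cdot(\theta-\theta')+O(\epsilon_n|\theta-\theta'|)$. So $n|\zeta-\zeta'|^2+n\log n\,(\beta-\beta')^2$ is within constant factors of $\|\theta-\theta'\|_n^2$. Taylor's formula in $\zeta$ at the stationary point $\mle\in B_n$ now gives \eqref{eq:upper}.

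At $\zeta_0$, the scores for $\alpha$ and $\nu$ are centered with finite variance, so their sums are $O_p(n^{1/2})$. The score for $\beta$ is $X_i^{-1}-2X_i/\sigma_0^2$. It is centered, and its absolute value exceeds $t$ with probability $O(t^{-2})$. Truncation at $(n\log n)^{1/2}$ shows that its sum is $O_p\{(n\log n)^{1/2}\}$. Taylor's formula at $\zeta_0$ gives
\[
0\le L_n(\mle)-L_n(\theta_0)\le O_p(1)\|\mle-\theta_0\|_n-c\|\mle-\theta_0\|_n^2 .
\]
Thus $\|\mle-\theta_0\|_n=O_p(1)$, and $\mle$ is interior to $U_n$ with probability tending to one.

\subsection{Derivatives on the smaller neighborhood}

On $U_n$ we have $|\beta-\beta_0|=o(n^{-1/2})$, while $n^{1/2}\min_iX_i$ has the law of $\sigma_0E_1^{1/2}$. Hence $\max_i|x_i/X_i-1|=o_p(1)$ and $t_k=T_k\{1+o_p(1)\}$, uniformly on $U_n$. By the law of large numbers and \eqref{eq:stable}, $T_1/n$ has a finite limit, $T_2/(n\log n)\to\sigma_0^{-2}$ in probability, and $T_3=O_p(n^{3/2})$.

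Since $\nabla\beta=b+O(\epsilon_n)$, equation \eqref{eq:singular} shows that, with probability tending to one,
\[
-L_n''(\theta)=(\alpha-1)t_2\,bb^T+M(\theta),\qquad|M(\theta)|\le Cn,\qquad\theta\in U_n .
\]
This gives \eqref{eq:lower} and $h^T\Sigma_n^{-1}h\le C\|h\|_n^2$. The reverse bound follows from \eqref{eq:upper} by letting $\theta\to\mle$.

In particular, $M(\mle)[h^2]\ge cn|h|^2$ when $b\cdot h=0$. Together with $|M(\mle)|\le Cn$, this implies $\min_{b\cdot h=1}M(\mle)[h^2]=O(n)$. Therefore
\[
s_n^{-2}=\min_{b\cdot h=1}h^T\Sigma_n^{-1}h=T_2\{1+o_p(1)\}+O_p(n),
\]
which proves the limit for $s_n$.

Finally, \eqref{eq:singular} gives, uniformly on $U_n$,
\[
L_n'''(\theta)[h^3]=2(\alpha-1)t_3(\nabla\beta\cdot h)^3+O_p(n\log n)|h|^3 .
\]
If $\|h\|_n\le1$, then $|h|\le n^{-1/2}$, $|b\cdot h|\le(n\log n)^{-1/2}$, and $(\nabla\beta-b)\cdot h=o\{(n\log n)^{-1/2}\}$. Since $T_3=O_p(n^{3/2})$, \eqref{eq:third} follows.\qed

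\section{Proof of Lemma~\ref{lem:const}}\label{app:const}

We drop the subscript $0$ from the parameters and write $E=E_1$. Integrability for $\xi>-1/3$ follows from Lemma~\ref{lem:deriv}. Along the line $t\mapsto(\tau+\tau\xi t,\mu+\tau t,\xi)$, the log-density at $Y_1$ equals
\[
\xi^{-1}\log(1+\xi t)-(1+\xi t)^{1/\xi}E
\]
up to a constant. Its third derivative at $t=0$ has mean $2\xi^2-(1-\xi)(1-2\xi)=3\xi-1$. So $J\ne0$ unless $\xi=1/3$. In that case, use
\[
\partial_\mu^3\ell=\tau^{-3}(1+\xi)E^{3\xi}\{2\xi^2-(1+2\xi)E\},
\]
whose mean is $-\tau^{-3}(1+\xi)^2(1+4\xi)\Gamma(1+3\xi)\ne0$.

Now let $-1/2<\xi<0$. In the coordinates $(\alpha,\nu,\beta)$, the reciprocal of $b^TI_0^{-1}b$ is the residual variance of the $\beta$-score after projection on the other two scores. By \eqref{eq:weibull}, the $\beta$-score is $W/\tau$ with $W=E^\xi(1+\xi-E)$. The other two scores span the same space as
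\[
W_1=1-E,\qquad W_2=1+(1-E)(\log E-1+\gamma).
\]
The identity $\E(E^a\log^jE)=\Gamma^{(j)}(1+a)$ shows that $W_1$ and $W_2$ are centered and orthogonal, with variances $1$ and $\pi^2/6$. It also gives $\E W^2=(1+\xi)^2\Gamma(1+2\xi)$. Integration by parts gives $\E\{Wf(E)\}=-\E\{E^{1+\xi}f'(E)\}$ for the functions in question, so
\[
\E(WW_1)=\Gamma(2+\xi),\qquad\E(WW_2)=\Gamma(2+\xi)\{\psi(1+\xi)+\gamma\}.
\]
The residual variance is therefore $\iota(\xi)/\tau^2$.\qed

\section{Posterior propriety}\label{app:proper}

For priors that are uniform in $(\log\tau,\mu,\xi)$, the next result is due to \citet{northrop2016}.

\begin{lemma}
If $\pi(\theta)\le C(1+|\xi|)^a/\tau$ with $a\ge0$, then $C_N<\infty$ almost surely for $N>a+3$.
\end{lemma}

\begin{proof}
Let $B\subset\R^N$ be a product of $N$ pairwise disjoint compact intervals. Countably many such boxes cover all samples without ties. The integral of $C_N$ over $B$ equals $\int P_\theta^N(B)\pi(\theta)\,d\theta$, so it suffices to show that this is finite.

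Represent a sample from $P_\theta$ as $\mu+\tau(V_i-1)/\xi$ with $V_i=E_i^{-\xi}$, and fix $\xi$ and the $E_i$. Suppose that the sample lies in $B$. The difference of its first two entries confines $\log\tau$ to an interval of bounded length. For each $\tau$, the first entry confines $\mu$ to an interval of bounded length. Moreover, all differences $|V_i-V_j|$, $i\ne j$, are within a fixed factor $M>1$ of each other.

The last property gives $V_{(N)}-V_{(1)}\le M(V_{(2)}-V_{(1)})$ for the order statistics, and hence $V_{(N)}\le MV_{(2)}$. So $N-1$ of the variables $\log E_i$ lie in an interval of length $\log M/|\xi|$. These variables have a bounded density, so this has probability $O\{(1+|\xi|)^{2-N}\}$. The integral is thus at most $C\int(1+|\xi|)^{a+2-N}d\xi<\infty$.
\end{proof}

\end{document}
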